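# Convex Latent Modeling Is Universal for Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex latent models were introduced to obtain the feature learning of deep networks without nonconvex training. We show that, up to polynomial factors, they can reproduce every statistical query algorithm on examples of finite bit length whose queries are computed by Boolean circuits. This covers gradient descent with bounded, approximately evaluated gradients on networks of any depth. Given a deterministic algorithm of this kind, a randomized construction produces one jointly convex least-squares problem, with a semidefinite block for each example and a penalty on the mean of the hidden layer. With high probability, for all data distributions at once, every solution of *inverse-polynomial* accuracy contains a valid run of the algorithm, which is read off by rounding. Conversely, every convex model of this form can be trained by statistical queries, so the two paradigms are polynomially equivalent. The main tool is an approximate equality test with a sum-of-squares proof of polynomial size. The polynomials are large, and the model reproduces what the algorithm finds, which need not be a global optimum of the network's own loss.

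## 1. Introduction

A deep network chooses its features adaptively: what it measures at one step of training depends on what it has learned so far. A convex objective is written down once, and all its local minima are global. How much adaptivity such an objective can express is a basic question about convex modeling.

One line of work relaxes the training problem of a given architecture. Aslan et al. (2013; 2014) used semidefinite programs (SDPs) over latent kernels. Ganapathiraman et al. (2018) sought an inductive model, and proved that a jointly convex, grounded loss between layers can uniquely recover only an affine transfer. They then relaxed a matching loss over the completely positive cone, leaving the recovery properties of such relaxations open. Exact reformulations are now known, but they are exponentially large in the rank of the data (Pilanci & Ergen, 2020) or use an intractable cone (Prakhya et al., 2025).

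A second line compares learning paradigms through statistical queries (SQ; Kearns, 1998). Gradient descent on suitably designed networks can emulate every efficient SQ algorithm (Abbe & Sandon, 2020; Abbe et al., 2021b). Those objectives are nonconvex, and the computation resides in the trajectory from a chosen initialization. Feldman et al. (2017) showed that stochastic convex optimization can be carried out with statistical queries, so that SQ lower bounds apply to convex relaxations.

This paper proves a converse for convex latent models. Every efficient SQ algorithm is captured by the *approximate minimizers* of a single semidefinite least-squares model of polynomial size (§2, §3). The model can be trained by a stochastic first-order method from any starting point, and also by statistical queries, which gives an equivalence (§4). To our knowledge, no class of convex objectives was previously known to have this property.

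The accuracy is the essential point. Linear programs simulate circuits when solved exactly (Dobkin et al., 1979), but the error bound of that simulation doubles at each level of gates. It therefore gives no useful guarantee for first-order or stochastic solvers. The same accumulation arises for no-signaling proofs, where Kalai et al. (2014) controlled it with low-degree extensions. Kalai et al. (2016) derived robust linear programs of quasi-polynomial size from that work. We need polynomial size, and our computation repeatedly averages over an unknown distribution. Lemma 2 is what makes both possible.

## 2. Latent Models with a Centered Hidden Layer

An example, including its label, is a vector $z\in\{\pm1\}^b$ drawn from a distribution $\mu$. This may be a population or the empirical distribution of a training set. A prime denotes the transpose, and norms are Euclidean unless marked.

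A *centered convex model* has a parameter $\theta\in\Theta$ and a latent vector $\phi_z\in\mathcal H$ for each example, where $\Theta$ and $\mathcal H$ are compact and convex. Its objective is
$$
J_\mu(\theta)=\min_{\phi_z\in\mathcal H}\ \mathbb E_\mu L(\theta,\phi_z;z)+\|B\,\mathbb E_\mu\phi_z\|^2, \tag{1}
$$
where $B$ is a fixed matrix. We impose three conditions.

- *Joint convexity*: $L$ is convex in $(\theta,\phi)$ for every $z$.
- *Inductive decoding*: the output is a function of $\theta$ alone. It must be correct at every $\epsilon$-minimizer of $J_\mu$, for a specified $\epsilon>0$.
- *Bounded size*: the dimensions of $\theta$, $\phi$ and $B$, the norms of all points of $\Theta$ and $\mathcal H$, the norm of $B$, the Lipschitz constant of $L$, and $1/\epsilon$ are at most $K$. We call $K$ the size.

Our construction uses a special case, the *semidefinite least-squares* (SLS) model. Here $\Theta$ is a cube, $\mathcal H$ is defined by a linear matrix inequality, and
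$$
L(\theta,\phi;z)=\|A\phi-U\theta-Vz\|^2 \tag{2}
$$
for fixed matrices $A,U,V$. For an SLS model we also require that its rational description has length at most $K$, and that $\mathcal H$ contains a known ball of radius $1/K$ within its affine hull. On $t$ examples, (1) is then a convex quadratic problem with $t$ semidefinite blocks.

**Statistical queries.** A deterministic SQ algorithm asks $Q$ queries $g_k:\{\pm1\}^b\to[-1,1]$, each depending on the earlier answers. Boolean circuits of total size $C$ compute the values $g_k(z)$, in binary, from $z$ and those answers. The tolerance $\tau\le1$ is a power of two.

We take answers from the grid $\Gamma$ of odd multiples of $\tau/4$ in $[-1,1]$, which only restricts the oracle. Writing the rank of each answer in binary gives a *transcript* $v\in\{\pm1\}^T$, where $T=Q\log_2(4/\tau)$. It is *valid* for $\mu$ if the $k$-th answer is within $\tau$ of $\mathbb E_\mu g_k$ for every $k$.

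In our model, $\theta$ contains several designated *rows* of $T$ coordinates each. A row is *decided* if every entry is within $1/(2T)$ of $+1$ or $-1$.

**Theorem 1.** *Given a deterministic SQ algorithm as above and $\beta\in(0,1/2)$, a randomized procedure that sees no data constructs an SLS model. Its running time and the size of the model are $\operatorname{poly}(b,Q,C,1/\tau,\log(1/\beta))$, and the following hold.*

*(a) For every $\mu$, $\min_\theta J_\mu(\theta)=0$.*

*(b) For every $\mu$ and every $\theta$ with $J_\mu(\theta)\le\epsilon$, the signs of any decided row form a valid transcript for $\mu$.*

*(c) With probability at least $1-\beta$ over the construction, for all $\mu$ simultaneously, every $\theta$ with $J_\mu(\theta)\le\epsilon$ has a decided row.*

Recovering the transcript thus requires only rounding. Neither $\epsilon$ nor the dimension of $\theta$ depends on the number of examples.

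**Corollary 1.** *Consider a network with dyadic initial weights $W_0\in\mathbb R^n$ and dyadic step size $\eta>0$. Suppose a Boolean circuit computes its per-example gradient $g(W;z)\in[-1,1]^n$, as in clipped fixed-precision backpropagation. For every $N$ and $\tau$ there is an SLS model of size polynomial in $b,n,N,1/\tau$ and the description length of the circuit, $W_0$ and $\eta$, with the following property. For every $\mu$, each $\epsilon$-minimizer yields, by rounding a row and applying a fixed affine map, weights $W_1,\dots,W_N$ with*
$$
\|W_{k+1}-W_k+\eta\,\mathbb E_\mu g(W_k;z)\|_\infty\le\eta\tau\qquad(0\le k<N).
$$

*Proof.* Apply Theorem 1 with one query for each step and coordinate. The weights are affine in the answers, and the answers are affine in their binary digits. □

Other applications are staircase functions, a standard model of hierarchical learning (Abbe et al., 2021a), and distribution-free learning of decision lists (Kearns, 1998). Decision lists cannot be learned from polynomially many fixed averages known to inverse-polynomial accuracy (Daniely & Feldman, 2019). Hence no relaxation that sees the data only through such averages can replace (1).

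## 3. Convex Modeling of Adaptive Training

We first express a run of the algorithm as a system of inequalities. Let $M$ be the power of two in $[2Q,4Q)$, and put $\gamma=\tau/(16M)$. A *seed* is a vector $\sigma\in\{0,1/M,\dots,1-1/M\}^Q$. For query $k$, separate consecutive grid points $a$ and $a+\tau/2$ by the threshold $a+\sigma_k\tau/2$.

The digits of an answer describe a binary search among these thresholds. Thus $v_1,\dots,v_{i-1}$ determine a query $g$ and a threshold $c$, and $v_i$ asserts on which side of $c$ the mean of $g$ lies. Define
$$
\psi_i(v,z)=\tfrac12v_i\,(c-g(z))\in[-1,1],\qquad \Psi_i(v)=\mathbb E_\mu\psi_i(v,z). \tag{3}
$$
These depend on $v$ only through its first $i$ digits, and flipping $v_i$ changes their sign.

The *canonical transcript* $v^*$ sets $v_i^*=+1$ exactly when $\mathbb E_\mu g\ge c$. So $\Psi_i(v^*)\le0$ for all $i$. The *margin* of the seed under $\mu$ is $\min_i|\Psi_i(v^*)|$.

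**Lemma 1.** *(i) If $\Psi_i(v)\le\tau/4$ for all $i$, then $v$ is valid.*

*(ii) Draw $R=b\lceil2(T+2)/\gamma^2\rceil+\lceil\log_2(1/\beta)\rceil$ independent uniform seeds. With probability at least $1-\beta$, every $\mu$ has a seed among them with margin at least $\gamma$.*

The proof is in Appendix A. It combines random rounding, as in replicable learning (Impagliazzo et al., 2022), with the net of small databases of Blum et al. (2008).

### 3.1. An equality test with a short proof

We would like the relaxation to track the probability that all digits so far are correct. This quantity loses only an additive amount at each step. However, the indicator of that event has exponentially many monomials, so we need a sparse substitute.

For $I\subseteq[S]$, write $\chi_I(y)=\prod_{j\in I}y_j$. All identities below are between functions on $\{\pm1\}^S$.

**Lemma 2.** *Let $S\ge16$ and $\delta\in(0,1)$. There are a function $e:\{\pm1\}^S\to[0,1]$ with $e(\mathbf 1)=1$ and a family $\mathcal F_0$ of subsets of $[S]$, constructible in time $\operatorname{poly}(S/\delta)$, such that each of*
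$$
e,\qquad 1-e,\qquad (1-y_j)(\delta-e)\quad(j\in[S])
$$
*is a sum of squares of functions in $\operatorname{span}\{\chi_I:I\in\mathcal F_0\}$.*

The test encodes $y$ by a low-degree extension (Babai et al., 1991) and samples the codeword along an expander walk (Ajtai et al., 1987; Naor & Naor, 1993). Appendix A shows that the entire analysis can be written as a Fourier-sparse sum of squares, in the sense of Fawzi et al. (2016).

### 3.2. Convex relaxation

Fix a seed. Build a circuit whose wires $w\in\{\pm1\}^S$ consist of

- $T$ transcript wires $w_1,\dots,w_T$;
- $b$ data wires;
- gates of fan-in two that compute the binary digits of each $1+\psi_i$ from the data wires and $w_1,\dots,w_i$;
- $T$ free wires, whose $\{0,1\}$ versions are denoted by $s_1,\dots,s_T$.

After padding, $S\ge16$ is the same for all seeds and is polynomial in $b,Q,C,\log(1/\tau)$. On a correct evaluation, $\psi_i$ equals an affine function of its output gates,
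$$
\ell_i(w)=\alpha_{i0}+\sum_j\alpha_{ij}w_j,\qquad \sum_{j\ge1}|\alpha_{ij}|\le2.
$$
For a gate $k$, let $u_k(w)$ indicate that $w_k$ is inconsistent with its two inputs. For a data wire $k$, let $u_k$ indicate that $w_k$ differs from the corresponding bit of $z$. Let $u_z$ be the sum of all these indicators.

Set
$$
\delta=\frac{\gamma}{80ST^2},\qquad \epsilon=\delta^2,
$$
and take $\mathcal F_0$ from Lemma 2, with $\emptyset$ included.

For each output gate $j$ of $\psi_i$, form a *chain* of wire sets. It starts at $[i]$ and adds, one at a time in topological order, the data wires and gates on which $j$ depends, ending with $j$. Let $\mathcal X$ consist of all sets in these chains and the prefixes $[i]$ for $0\le i\le T$. Define
$$
\begin{aligned}
\mathcal F&=\{(I\cap X)\triangle D:\ I\in\mathcal F_0,\ X\in\mathcal X,\ |D|\le3\},\\
\mathcal P&=\{(I_1\triangle I_2)\cap[i]:\ I_1,I_2\in\mathcal F_0,\ 0\le i\le T\}\cup\{\{1\},\dots,\{T\}\}.
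\end{aligned}
$$
Both families have polynomial size.

The latent vector is indexed by the sets $I_1\triangle I_2$ with $I_1,I_2\in\mathcal F$. It ranges over the moment relaxation (Lasserre, 2001)
$$
\mathcal H=\big\{\phi:\ \phi_\emptyset=1,\ (\phi_{I_1\triangle I_2})_{I_1,I_2\in\mathcal F}\text{ is positive semidefinite}\big\}.
$$
Its entries lie in $[-1,1]$. By diagonal dominance, $\mathcal H$ contains every $\phi$ with $\phi_\emptyset=1$ whose other entries are at most $1/|\mathcal F|$ in magnitude. We regard $\phi$ as the linear functional with $\phi(\chi_I)=\phi_I$.

Let $\Theta=[-1,1]^{\mathcal P}$. The residual $r_z=A\phi-U\theta-Vz$ consists of the entries
$$
\phi_I-\theta_I\ \ (I\in\mathcal P),\qquad \phi(w_k)-z_k\ \ (k\text{ a data wire}),\qquad \phi\Big(\sum_{\text{gates }k}u_k\Big), \tag{4}
$$
where $z_k$ is the bit belonging to wire $k$. The centering matrix is defined by
$$
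(B\phi)_{i,I}=\phi\big((\ell_i+s_i)\chi_I\big)\qquad(i\in[T],\ I\in\mathcal P). \tag{5}
$$
The designated row is $(\theta_{\{1\}},\dots,\theta_{\{T\}})$.

The full model is the product of $R$ such copies, one for each seed in Lemma 1. Its objective is the sum of their nonnegative objectives, and its size is polynomial as claimed.

### 3.3. Recovery guarantee

Within one copy, write $f\preceq g$ if $g-f$ is a sum of squares of functions in $\operatorname{span}\{\chi_I:I\in\mathcal F\}$. Then $\phi(f)\le\phi(g)$ for every $\phi\in\mathcal H$.

Fix a reference assignment $x\in\{\pm1\}^S$, and let $d_j(w)$ indicate $w_j\ne x_j$. For $X\in\mathcal X$, let $e_X^x(w)$ be the value of $e$ at the point with $y_j=x_jw_j$ for $j\in X$ and $y_j=1$ otherwise. This substitution sends $\chi_I$ to $\pm\chi_{I\cap X}$, so the same family $\mathcal F$ serves every $x$.

If $f\ge0$ depends on at most three wires, so does $\sqrt f$. Lemma 2 therefore gives
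$$
0\preceq f\,e_X^x\preceq f,\qquad d_j\,e_X^x\preceq\delta\quad(j\in X). \tag{6}
$$
Also $e_\emptyset^x=1$, and for $k\notin X$,
$$
e_X^x-e_{X\cup\{k\}}^x=d_k\big(e_X^x-e_{X\cup\{k\}}^x\big). \tag{7}
$$
We write $e_i^v$ for $e_{[i]}^x$ when $x$ begins with $v$. This function does not depend on the example.

The next lemma says that, on the part of $\phi$ selected by $e_i^v$, the circuit evaluates correctly. The error does not depend on how much of $\phi$ lies elsewhere.

**Lemma 3.** *For all $v$, $z$, $i$ and $\phi\in\mathcal H$,*
$$
\psi_i(v,z)\,\phi(e_i^v)\le\phi\big((\ell_i+s_i)e_i^v\big)+12S\delta+4\phi(u_z).
$$

*Proof.* Let $x$ be a correct evaluation of the circuit on $(v,z)$. Let $j$ be an output gate of $\psi_i$, and consider a step $X\to X\cup\{k\}$ of its chain.

If $k$ is a gate, its inputs $k_1,k_2$ lie in $X$. The inequality $d_k\le d_{k_1}+d_{k_2}+u_k$ holds pointwise and involves three wires. By (6) and (7),
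$$
d_j\big(e_X^x-e_{X\cup\{k\}}^x\big)\preceq d_k\,e_X^x\preceq(d_{k_1}+d_{k_2}+u_k)\,e_X^x\preceq2\delta+u_k.
$$
If $k$ is a data wire, then $d_k=u_k$ and the same final bound holds.

The last set of the chain contains $j$. Summing along the chain and applying (6) to that set gives
$$
0\preceq d_j\,e_i^v\preceq3S\delta+u_z.
$$
Now $\psi_i(v,z)-\ell_i(w)=\sum_j2\alpha_{ij}x_jd_j(w)$. Multiply by $e_i^v$ and apply $\phi$. The claim follows from $\sum_j|\alpha_{ij}|\le2$ and $\phi(s_ie_i^v)\ge0$. □

*Proof of Theorem 1.* (a) In each copy, set $\theta_I=\chi_I(v^*)$. Let $\phi_z$ be the moment vector of the correct evaluation on $(v^*,z)$, with independent free wires satisfying $\Pr(s_i=1)=-\Psi_i(v^*)\in[0,1]$. All entries of (4) vanish, and
$$
(B\,\mathbb E_\mu\phi_z)_{i,I}=\big(\Psi_i(v^*)+\mathbb Es_i\big)\chi_I(v^*)=0.
$$

For the other two parts, suppose $J_\mu(\theta)\le\delta^2$. Fix a copy and minimizing latent vectors, and put $\bar\phi=\mathbb E_\mu\phi_z\in\mathcal H$. By (4),
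$$
\mathbb E_\mu\|r_z\|^2\le\delta^2,\qquad \|B\bar\phi\|\le\delta,\qquad \mathbb E_\mu\phi_z(u_z)\le\sqrt{b+1}\,\delta\le S\delta.
$$
In particular, $|\bar\phi_I-\theta_I|\le\delta$ for $I\in\mathcal P$.

Let $m_i(v)=\bar\phi(e_i^v)\in[0,1]$. The coefficient vector $\hat e$ of $e_i^v$ is supported on $\mathcal P$, and $\|\hat e\|\le1$ by Parseval's identity. Hence $|\bar\phi((\ell_i+s_i)e_i^v)|\le\delta$. Since the mean minimizes squared error,
$$
\mathbb E_\mu|\phi_z(e_i^v)-m_i(v)|\le\big(\mathbb E_\mu(\phi_z(e_i^v)-\hat e'\theta)^2\big)^{1/2}\le\delta.
$$
Averaging Lemma 3 over $z$ and using $|\psi_i|\le1$, we obtain
$$
m_i(v)\,\Psi_i(v)\le2\delta+16S\delta\le18S\delta\qquad\text{for all }v,i. \tag{8}
$$

(b) Suppose the row of this copy is decided, with signs $v$, and define $d_k$ relative to $v$. For $k\le T$,
$$
\bar\phi(d_k)=\tfrac12|\bar\phi(w_k)-v_k|\le\tfrac12\Big(\frac1{2T}+\delta\Big)\le\frac1{2T}.
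$$
By (6) and (7), $e_{k-1}^v-e_k^v\preceq d_k$. Thus $m_i(v)\ge1/2$ for all $i$. Then (8) gives $\Psi_i(v)\le36S\delta\le\tau/4$, and $v$ is valid by Lemma 1(i).

(c) On the event of Lemma 1(ii), choose a copy with margin at least $\gamma$, and define $d_i$ relative to its canonical transcript $v^*$. Let $v^{(i)}$ be $v^*$ with digit $i$ flipped. Then $\Psi_i(v^{(i)})\ge\gamma$, so (8) gives $m_i(v^{(i)})\le18S\delta/\gamma$.

Checking the two values of $w_i$ shows that
$$
e_i^{v^*}+e_i^{v^{(i)}}-e_{i-1}^{v^*}=d_i\,e_i^{v^*}+(1-d_i)\,e_i^{v^{(i)}}\succeq0.
$$
Therefore $m_i(v^*)\ge m_{i-1}(v^*)-18S\delta/\gamma$, and $m_T(v^*)\ge1-18ST\delta/\gamma$.

By (6),
$$
d_i=d_i\,e_T^{v^*}+d_i\big(1-e_T^{v^*}\big)\preceq\delta+1-e_T^{v^*}.
$$
It follows that
$$
|\theta_{\{i\}}-v_i^*|\le\delta+2\bar\phi(d_i)\le3\delta+\frac{36ST\delta}{\gamma}\le\frac{39}{80T}<\frac1{2T}.
$$
So the row is decided. □

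**Randomized algorithms.** If the algorithm uses coins, draw them when building the model. Use a single seed, with $M$ the least power of two that is at least $Q/\beta$. For each fixed $\mu$, the proof of Lemma 1 gives margin at least $\gamma$ with probability at least $1-\beta$. Every $\epsilon$-minimizer then decodes to $v^*$, which is a run against a valid oracle whose seed is independent of the coins. The model therefore inherits the success probability of the algorithm up to an additive $\beta$, at a size that is also polynomial in $1/\beta$.

## 4. Optimization

### 4.1. Converting min-min into min-max

The centering term couples the examples, but one multiplier separates them. Let $\Lambda$ be the cube $\{\|\lambda\|_\infty\le2K^2\}$. For $\|y\|\le K^2$ we have $\|y\|^2=\max_{\lambda\in\Lambda}\{\lambda'y-\|\lambda\|^2/4\}$. All domains are compact, so the minimax theorem gives
$$
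J_\mu(\theta)=\max_{\lambda\in\Lambda}\mathbb E_\mu G(\theta,\lambda;z),\qquad
G=\min_{\phi\in\mathcal H}\{L(\theta,\phi;z)+\lambda'B\phi\}-\tfrac14\|\lambda\|^2. \tag{9}
$$
Training can thus process one example at a time and discard its latent vector.

**Theorem 2.** *For a centered convex model of size $K$, an $\epsilon$-minimizer of $J_\mu$ can be found with $\operatorname{poly}(K)$ statistical queries of tolerance $1/\operatorname{poly}(K)$. Averaged stochastic subgradient descent–ascent on (9), from any starting point, also finds one with probability $1-\beta$ from $\operatorname{poly}(K/\beta)$ examples. For SLS models, both methods run in polynomial time.*

This follows from standard arguments (Nemirovski et al., 2009; Feldman et al., 2017), given in Appendix A. A *task* specifies a class of distributions and the acceptable outputs for each. Theorems 1 and 2 together yield the equivalence.

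**Corollary 2.** *For a family of tasks on $b$-bit examples, the following are equivalent.*

1. *It is solved by deterministic SQ algorithms with $\operatorname{poly}(b)$ queries, tolerance $1/\operatorname{poly}(b)$, and query and output circuits of size $\operatorname{poly}(b)$.*
2. *It is solved by SLS models of size $\operatorname{poly}(b)$ with decoding circuits of size $\operatorname{poly}(b)$.*

### 4.2. The dimension of the parameter

The parameter in Theorem 1 grows with $b$, although the transcript does not. This is unavoidable if one model must serve all distributions.

**Theorem 3.** *For $b=2^Q-1$, there is an algorithm with $Q$ queries of tolerance $1/2$ for which the following holds. If a centered convex model decodes every $\epsilon$-minimizer to a valid transcript for every $\mu$, then $\theta$ has dimension at least $b$. This holds for any decoder and any $\epsilon>0$.*

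The proof, in Appendix A, uses the Poincaré–Miranda theorem in the manner of lower bounds for list replicability (Chase et al., 2023).

## 5. Conclusions and Future Work

On examples of finite bit length, semidefinite least-squares models with a centered hidden layer have the same power as efficient SQ algorithms, up to polynomial factors. In particular, the features found by gradient descent with approximate gradients can also be found by approximately minimizing a convex objective fixed in advance.

Our relaxation is tailored to the algorithm and is far too large for practice. We have not analyzed the completely positive relaxation of Ganapathiraman et al. (2018). It would be useful to know whether common architectures admit much smaller monomial families, and whether polynomial-size linear programs can replace the semidefinite blocks.

## A. Proofs

### Proof for Lemma 1

(i) Let $a$ be the answer to a query $g$. The binary search tests each threshold adjacent to $a$, and these lie within $\tau/2$ of $a$. By hypothesis, $\mathbb E_\mu g$ is on the wrong side of each by at most $\tau/2$. Hence $|\mathbb E_\mu g-a|\le\tau$. At an end of $\Gamma$, the missing inequality follows from $|g|\le1$.

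(ii) Fix a distribution and condition on $\sigma_1,\dots,\sigma_{k-1}$. This determines the $k$-th query of the canonical run. As $\sigma_k$ varies, its thresholds are distinct points of a progression with spacing $\tau/(2M)=8\gamma$. At most one of them is at distance less than $4\gamma$ from the mean. So query $k$ causes a margin below $2\gamma$ with probability at most $1/M$. The seed therefore has margin at least $2\gamma$ with probability at least $1-Q/M\ge1/2$.

Let $n_0=\lceil2(T+2)/\gamma^2\rceil$. There are at most $2^{bn_0}$ empirical distributions on $n_0$ examples. With probability at least $1-2^{bn_0-R}\ge1-\beta$, each has a seed of margin at least $2\gamma$.

Now take any $\mu$. Over all transcripts, the algorithm can ask at most $2^T$ different queries. Since $2^{T+1}\exp(-n_0\gamma^2/2)<1$, Hoeffding's inequality gives an empirical distribution $\nu$ on $n_0$ examples that matches all their means within $\gamma$. Every $\Psi_i(v)$ then differs by at most $\gamma/2$ between $\mu$ and $\nu$. A seed with margin at least $2\gamma$ under $\nu$ thus has the same canonical transcript under $\mu$, with margin at least $\gamma$. □

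### Proof for Lemma 2

In this proof, $f\preceq g$ means that $g-f$ is a sum of squares of functions spanned by an explicit list of $\operatorname{poly}(S/\delta)$ monomials. Such certificates are closed under nonnegative combinations of polynomially many terms, and under products of a bounded number of factors. We take $\mathcal F_0$ to be the union of the resulting lists. Put $d_j=(1-y_j)/2$, which equals its own square.

**A test with constant error.** With logarithms to base two, let
$$
h=\Big\lceil\frac{\log S}{\log\log S}\Big\rceil,\qquad a=\Big\lceil\frac{\log S}{\log h}\Big\rceil.
$$
Let $\mathbb F$ be a field of characteristic two and size $q\in[2ah,4ah)$. Both $h$ and $a$ are $O(\log S/\log\log S)$, and $q=O(\log^2S)$. So $q^h$ and $q^a$ are polynomial in $S$.

Fix $H\subseteq\mathbb F$ of size $h$, and identify $[S]$ with a subset of $H^a$. Let $Y_y:\mathbb F^a\to\mathbb F$ be the polynomial of degree less than $h$ in each variable that equals $d_j(y)$ at $j\in[S]$ and zero on the rest of $H^a$. It is $\mathbb F_2$-linear in the bits $d_j(y)$.

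Let $Z_\omega(y)$ indicate $Y_y(\omega)=0$. For an axis-parallel line $l$ through $\omega$,
$$
Z_\omega+\frac hq-\frac1q\sum_{\zeta\in l}Z_\zeta\ge0. \tag{10}
$$
Indeed, if $Z_\omega=0$, the restriction of $Y_y$ to $l$ is nonzero and has fewer than $h$ roots.

The left side of (10) depends only on that restriction, hence on $h\log q$ parities of $y$. Its square root is spanned by the at most $q^h$ products of those parities. Thus (10) has a certificate, and there are only $aq^{a-1}$ lines.

Start at the point $j$ and average (10) over one coordinate after another. After $a$ steps,
$$
\operatorname{avg}_\omega Z_\omega\preceq Z_j+ah/q\preceq1-d_j+\tfrac12.
$$
Let $\mathcal N$ be the set of pairs $(\omega,\rho)$, where $\omega\in\mathbb F^a$ and $\rho:\mathbb F\to\mathbb F_2$ is $\mathbb F_2$-linear. Let $\pi_{\omega,\rho}(y)$ indicate $\rho(Y_y(\omega))=0$. Each entry of $\pi$ has the form $(1+\chi_I)/2$, and their average is $\bar\pi=(1+\operatorname{avg}_\omega Z_\omega)/2$. Multiplying the last bound by $d_j$ gives
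$$
d_j\bar\pi\preceq\tfrac34d_j. \tag{11}
$$

**Reducing the error.** The size of $\mathcal N$ is a power of two. Duplicating all entries if necessary makes it a square. Use the normalized inner product $\langle f,g\rangle=\operatorname{avg}_{n\in\mathcal N}f_ng_n$ and its norm.

The Margulis graphs are explicit and 8-regular, exist on every square number of vertices, and have nontrivial eigenvalues of magnitude at most $5\sqrt2$ (Hoory et al., 2006, §8). A fixed power therefore gives a symmetric stochastic matrix $P$ on $\mathcal N$, with at most $\Delta=O(1)$ nonzero entries per row, such that
$$
\|Pf\|^2\le\|f\|^2,\qquad \|Pf\|^2\le\langle f,\mathbf 1\rangle^2+\tfrac19\|f\|^2\qquad\text{for all }f. \tag{12}
$$
With $\odot$ the entrywise product, define
$$
f^0=\pi,\qquad f^{k+1}=\pi\odot Pf^k,\qquad E_k=\|f^k\|^2,\qquad e=E_r,
$$
where $r$ is the least integer with $0.9^r\le\delta$. For $k\le r$, each entry of $f^k$ involves at most $2(2\Delta)^k=\operatorname{poly}(1/\delta)$ monomials. At $y=\mathbf 1$ all entries equal one, so $e(\mathbf 1)=1$.

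In each inequality of (12), the difference of the two sides is a positive semidefinite quadratic form in $f$. Both therefore hold with $\preceq$ for $f=f^k$. Since $\pi\odot\pi=\pi$ and $\pi\odot f^k=f^k$, we also have the identities
$$
1-E_0=\|\mathbf 1-\pi\|^2,\qquad \|Pf^k\|^2-E_{k+1}=\|(\mathbf 1-\pi)\odot Pf^k\|^2,
$$
$$
\bar\pi E_k-\langle f^k,\mathbf 1\rangle^2=\tfrac12\operatorname{avg}_{n_1,n_2}\big(\pi_{n_1}f^k_{n_2}-\pi_{n_2}f^k_{n_1}\big)^2.
$$
Together these give
$$
0\preceq E_{k+1}\preceq E_k\preceq1,\qquad E_{k+1}\preceq(\bar\pi+\tfrac19)E_k.
$$
The first relation certifies $e$ and $1-e$.

Multiply the second by $d_j$, and multiply (11) by the sum of squares $E_k$. Since $3/4+1/9<0.9$, we get $d_jE_{k+1}\preceq0.9\,d_jE_k$. Finally,
$$
d_j(\delta-e)=(\delta-0.9^r)\,d_j+0.9^r\,d_j(1-E_0)+\sum_{k<r}0.9^{\,r-1-k}\,d_j(0.9E_k-E_{k+1}).
$$
Every term on the right has a certificate. The certificates for different $k$ are only added, so the total list of monomials stays polynomial. □

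### Proof for Theorem 2

The function $G$ in (9) is convex in $\theta$ by partial minimization, concave in $\lambda$, and $\operatorname{poly}(K)$-Lipschitz.

We use the following standard bound (Nemirovski et al., 2009, §3). On a domain of diameter $D$, projected descent–ascent with unbiased sub- and supergradients of norm at most $G_0$ has expected duality gap $O(DG_0/\sqrt n)$ at the average of $n$ iterates. In the same regret argument, an additional error of norm $\xi\le G_0$ in each gradient adds $O(D\xi)$. An additive error $\xi$ in the subgradient inequalities adds $O(\xi)$.

The duality gap bounds $J_\mu(\theta)-\min J_\mu$. Markov's inequality gives the claim about examples. For the claim about queries, estimate each coordinate of the expected gradient by one rescaled statistical query.

For an SLS model, the ellipsoid method solves the minimization in (9) to accuracy $\xi$ in polynomial time, because $\mathcal H$ is bounded and contains a known ball (Grötschel et al., 1988). Let $\phi$ be the result and $\phi^*$ an exact minimizer. Then $B\phi-\lambda/2$ is a $\xi$-supergradient in $\lambda$.

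Expanding the quadratic at $\phi^*$ gives $\|A(\phi-\phi^*)\|^2\le\xi$. So $-2U'(A\phi-U\theta-Vz)$ is within $2\|U\|\sqrt\xi$ of a subgradient in $\theta$. An inverse-polynomial $\xi$ suffices. Both domains are cubes, so projection is clipping, and the iterates can be kept at polynomial bit length. □

### Proof for Theorem 3

Index the bits of $z$ by the internal nodes of a complete binary tree of depth $Q$. The algorithm starts at the root, queries the bit of its current node, and moves right or left according to the sign of the answer.

For $m\in[-1,1]^b$, let $\mu_m$ be the product distribution with mean $m$. A valid run never turns left at a node $j$ with $m_j=1$, nor right at one with $m_j=-1$.

Let $\Theta\subset\mathbb R^p$. The function $J_{\mu_m}(\theta)$ is jointly continuous, and convex in $\theta$. For small $c>0$, the minimizer $\theta(m)$ of $J_{\mu_m}+c\|\cdot\|^2$ is unique, continuous in $m$, and $\epsilon/2$-optimal. By uniform continuity, there is $\kappa>0$ such that every point of $\Theta$ within $\kappa$ of $\theta(m)$ is $\epsilon$-optimal for $\mu_m$.

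Triangulate $\mathbb R^p$ with mesh below $\kappa$. Label each vertex with the leaf decoded from its projection onto $\Theta$, or arbitrarily if decoding fails there. Projection does not increase the distance to $\theta(m)$. The barycentric coordinates of $\theta(m)$ therefore define, continuously in $m$, a distribution on at most $p+1$ leaves, each reached by a valid run for $\mu_m$.

Let $f_j(m)$ be the mass below the right child of $j$ minus the mass below its left child. Then $f_j\ge0$ on the face $m_j=1$, and $f_j\le0$ on the face $m_j=-1$. By the Poincaré–Miranda theorem, continuous functions with these boundary signs have a common zero. At that point the mass splits equally at every node, so all $2^Q$ leaves have positive mass. Hence $p\ge2^Q-1=b$. □
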